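# From Poincaré Recurrence to Cycles and Chaos: When Does Regularization Find an Equilibrium?

Claude

*Autonomous unpublished manuscript*

## Abstract

Perolat et al. proved that Follow the Regularized Leader (FoReL) is Poincaré recurrent in monotone imperfect information games with an interior equilibrium, and that a KL penalty in the reward makes it converge. Their recurrence argument applies to every game in which their energy function is conserved, a much larger class once there are three players. We determine exactly where in this class the penalty guarantees convergence: each strongly connected component of the game's influence graph must be monotone. Failure does not require an unusual regularizer or reference policy. For entropic FoReL we prove generic non-convergence at all small penalties. We also give a 2×2×2 zero-sum game whose exploitability keeps returning to a constant level however small the penalty is, and another in which the penalty creates a Lorenz attractor.

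## 1 Introduction

There is a simple picture of why regularization helps learning in games. Unregularized FoReL conserves an energy and circles the equilibrium. A penalty towards a reference policy acts as friction, and the orbit spirals in. Perolat et al. (2020) made this precise for monotone imperfect information games (IIG). They then built an algorithm that repeatedly runs the penalized dynamics to its limit.

The two halves of their argument need different assumptions. Recurrence needs only conservation of their energy $J$, and we call games with this property *conservative*. Their convergence proof needs monotonicity. With two players every conservative game is monotone, but with three or more this is false. So we ask:

*In which conservative games does the reward transformation turn recurrence into convergence?*

The friction picture suggests all of them. It overlooks that a reference policy away from the equilibrium also supplies energy, which three-player interactions can convert into sustained motion. Our results are the following.

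- We answer the question for all finite IIG with perfect recall (Theorem 4.1). When all information states influence one another, directly or indirectly, monotonicity is necessary as well as sufficient.
- We prove generic failure for the entropy regularizer and any fixed reference other than the equilibrium (Theorem 5.1). For example, in almost every conservative 4×4×4 game, every small penalty leaves almost every trajectory without a limit.
- We give explicit three-player examples with persistent exploitability and with chaos (Theorem 2.1 and Proposition 2.1).

### 1.1 Related Work

Three lines of work bear on the question.

**Recurrence and harmonic games.** Mertikopoulos et al. (2018) proved recurrence in zero-sum and polymatrix zero-sum games with an interior equilibrium. In normal form, conservative games are, up to rescaling each player's payoff, the harmonic games of Legacci et al. (2024), which generalize those of Candogan et al. (2011). Legacci et al. prove that FoReL is recurrent in them and that its extrapolated variants converge. Lazarsfeld et al. (2026) obtain linear rates for optimistic learning. Thus optimism extends from zero-sum to harmonic games. We show that regularization towards a fixed reference does not.

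**Convergence under regularization.** Besides Perolat et al., convergence is known in monotone concave games (Gao and Pavel, 2019) and weighted polymatrix zero-sum games (Leonardos et al., 2021). The sufficiency half of Theorem 4.1 applies the Lyapunov argument of Perolat et al. one component at a time. Our main contribution is the converse.

**Instability of smoothed learning.** Cycles and chaos are known in other multiplayer games (Benaïm and Hirsch, 1999; Sanders et al., 2018). For two players, Hofbauer and Hopkins (2005) relate stability under all perturbations to being rescaled zero-sum. Closest to our method, So and Ma (2025) characterize stability through game Jacobians whose spectrum stays imaginary under every block preconditioner. We use their criterion and their passage to principal submatrices. The central equilibrium of a conservative game always passes this test. What we add is the structure of the games that also pass it at other policies, and non-convergence for one fixed regularizer.

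## 2 Warming up: Three Players with Two Actions

Player $i$ chooses $a_i=\pm1$ and receives $r^i(a)$, with expectation $V^i$. Write $u_i=\mathbb E[a_i]=\tanh y_i$, and let $\tanh f_i$ be the mean action under the reference policy. Entropic FoReL with the transformed reward is

$$\dot y_i=\frac{\partial V^i}{\partial u_i}-\eta\beta_i(y_i-f_i). \tag{1}$$

Here $\eta$ is the strength of the penalty, and the weights $\beta_i>0$ are explained in Section 3.

Both games below are zero-sum, and each player earns exactly zero by playing uniformly. At $\eta=0$ the flow therefore conserves $\sum_i\log\cosh y_i$. It also preserves volume, so it is recurrent.

**Persistent exploitability.** Let NashConv be the sum of the players' gains from best responding.

**Theorem 2.1.** *Let*
$$r^1=a_1a_3(2+a_2),\qquad r^2=a_2a_3(2+a_1),\qquad r^3=-r^1-r^2,$$
*with $\beta=(1,1,1)$ and $f=(-6,-6,0)$. For every $\eta\in(0,1/20]$, system (1) has a unique rest point, whose stable manifold is a curve. Every trajectory off this curve satisfies*
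$$\limsup_{t\to\infty}\mathrm{NashConv}(\pi_t)\ge 10/9 .$$
(Proof in Appendix A.)

**Chaos.** The Lorenz equations can be viewed as a conservative system with friction and forcing (see Gluhovsky and Tong, 1999). The reward transformation supplies both. We use Tucker's theorem that the Lorenz system with parameters $(10,28,8/3)$ has a strange attractor that persists under small smooth perturbations (Tucker, 2002; Araújo and Pacifico, 2010).

**Proposition 2.1.** *Let $r^1=10\varepsilon a_1a_2$, $r^3=a_1a_2a_3$ and $r^2=-r^1-r^3$. Take $\beta=(30,3,8)$, $f=(0,0,-38\varepsilon)$ and $\eta=\varepsilon/3$. For all small $\varepsilon>0$, system (1) has a Lorenz attractor.*

*Proof.* Put $y=\varepsilon(X,Y,Z-38)$ and use $\varepsilon t$ as time. As $\varepsilon\to0$, $\tanh(\varepsilon s)/\varepsilon\to s$ with all derivatives on compact sets. The vector field therefore converges in the same sense to
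$$\big(10(Y-X),\ 28X-Y-XZ,\ XY-\tfrac83Z\big).\qquad\square$$

## 3 Background in Imperfect Information Games

We consider finite $N$-player games with perfect recall and policy-independent rewards. Chance moves have positive probabilities. Each information state $x$ has an owner $i(x)$ and at least two actions. Write $\pi_x=\pi(\cdot|x)$, and let $E_x$ be the space of vectors on its actions that sum to zero. The *owner's* reach probability of $x$ is $\rho^\pi(x)$, and $\rho^{-i}$ denotes reach probabilities of chance and the opponents.

The value $V^i(\pi)$ is affine in each $\pi_x$. We write $\partial_x$ for differentiation in $\pi_x$ along $E_x$. For $i=i(x)$, the counterfactual values $q_x(a)=\rho^{-i}(x)Q^i_\pi(x,a)$ satisfy $\partial_xV^i=\rho^\pi(x)\langle q_x,\cdot\rangle$.

### 3.1 FoReL and the Reward Transformation

A *regularizer* $\phi_x$ is continuous on the simplex, is smooth with positive definite Hessian in its interior, and has a gradient that blows up at the boundary. The map
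$$y_x\mapsto\pi_x=\arg\max_p\{\langle y_x,p\rangle-\phi_x(p)\}$$
is then a diffeomorphism from $E_x$ onto the open simplex. Its derivative $D_x$ is the inverse Hessian of $\phi_x$. The Bregman divergence $\mathrm{Br}_x$ of $\phi_x$ satisfies
$$\tfrac{d}{dt}\mathrm{Br}_x(\sigma_x,\pi_x)=\langle\pi_x-\sigma_x,\dot y_x\rangle. \tag{2}$$

Fix an interior reference policy $\mu$. At each history $h\in x$, Perolat et al. subtract $\frac{\eta}{\rho^{-i}(h)}\log\frac{\pi(a|x)}{\mu(a|x)}$ from the owner's reward. The transformed counterfactual values obey

$$\tilde q_x(a)=b_x(a)-\eta\beta_x\log\frac{\pi(a|x)}{\mu(a|x)}+\sum_{x'\in\mathrm{succ}(x,a)}\langle\pi_{x'},\tilde q_{x'}\rangle. \tag{3}$$

Here $\mathrm{succ}(x,a)$ is the set of the owner's next information states. The term $b_x(a)$ is the counterfactual reward collected before reaching them, and it depends only on $\pi^{-i}$.

The weight $\beta_x$ is the number of histories in $x$. The weights of Proposition 2.1 arise when the players move in the order 2, 3, 1, with suitable unobserved chance moves inserted. The variant in Appendix F of Perolat et al. has $\beta_x=1$. From now on we fix arbitrary positive weights.

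*Regularized FoReL* is the system $\dot y_x=\tilde q_x(\pi)$, projected onto $E_x$. Define
$$\Gamma(\sigma,\pi)=\sum_x\rho^\sigma(x)\langle\pi_x-\sigma_x,\tilde q_x(\pi)\rangle,\qquad \Xi(\sigma,\pi)=\sum_x\beta_x\rho^\sigma(x)KL(\sigma_x,\pi_x).$$
The next identity is a form of Lemma 3.1 of Perolat et al.

**Lemma 3.1.** *For interior $\pi,\sigma$ and $\eta\ge0$,*
$$\Gamma(\sigma,\pi)=\sum_i\big[V^i(\pi)-V^i(\sigma^i,\pi^{-i})\big]-\eta\big[\Xi(\pi,\mu)-\Xi(\sigma,\mu)+\Xi(\sigma,\pi)\big].$$

Call a rest point *unstable* if its Jacobian has an eigenvalue with positive real part.

**Lemma 3.2.** *Let $\eta>0$. A rest point exists, and each forward trajectory stays in a compact set of interior policies. The initial policies whose trajectories converge to unstable rest points form a null set.*

(Proofs in Appendix B.)

### 3.2 Monotone and Conservative Games

Let
$$\Omega(\pi,\sigma)=\sum_i\big[V^i(\pi)-V^i(\sigma^i,\pi^{-i})-V^i(\pi^i,\sigma^{-i})+V^i(\sigma)\big].$$
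Following Perolat et al., a game is *monotone* if $\Omega\le0$.

**Definition 3.1.** A game is *conservative* at an interior policy $\pi^*$ if
$$\sum_i\big[V^i(\pi)-V^i(\pi^{*i},\pi^{-i})\big]=0\quad\text{for all }\pi. \tag{4}$$

Applying (4) to unilateral deviations shows that $\pi^*$ is a Nash equilibrium. By (2) and Lemma 3.1, condition (4) says exactly that unregularized FoReL conserves $\sum_x\rho^{\pi^*}(x)\mathrm{Br}_x(\pi^*_x,\pi_x)$, which is $J$ up to a constant. This function has compact sublevel sets in $y$, and FoReL is divergence-free (Perolat et al., Lemma 4.1). Hence **FoReL is Poincaré recurrent in every conservative game.**

Monotone games with an interior equilibrium are conservative. Indeed, the left side of (4) is then nonpositive (Perolat et al., Corollary 4.1) and vanishes at $\pi^*$. A multi-affine function with an interior maximum is constant.

## 4 When the Reward Transformation Converges

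**Definition 4.1.** A game is *stabilized by regularization* if, for all regularizers, all $\eta>0$ and all interior $\mu$, the trajectories of regularized FoReL converge to a common limit.

The following notions depend only on the payoffs.

- A state $x'$ *influences* $x$ if their owners differ and $\partial_x\partial_{x'}V^{i(x)}\not\equiv0$.
- A *component* is a strongly connected component of this directed graph.
- States $x,x',x''$ with three different owners form a *three-way interaction* if $\partial_x\partial_{x'}\partial_{x''}V^{i(x)}\not\equiv0$.

**Theorem 4.1.** *For a conservative IIG, the following are equivalent.*

1. *The game is stabilized by regularization.*
2. *No component contains a three-way interaction.*
3. *Each component is monotone: $\Omega(\pi,\sigma)\le0$ whenever $\pi$ and $\sigma$ differ only on that component.*

*When these fail, some choice of regularizers, $\eta$ and $\mu$ has an unstable rest point. This choice can use the same regularizer at all states with the same action set.*

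(Proof in Appendix C.)

**Corollary 4.1.** *A conservative IIG with a strongly connected influence graph is stabilized by regularization if and only if it is monotone.*

*Remark.* Connectivity is needed in the corollary. The game $r^1=-r^2=a_1a_2a_3$, $r^3=0$ is not monotone. It is nevertheless stabilized, because player 3 is a separate component.

Necessity is the difficult direction, since a three-way interaction may receive feedback only through a long chain of other states. Stability forces all odd principal minors of the game Jacobian to vanish. The following lemma then reduces the chain to one identity. It is in the spirit of results recovering a matrix from its principal minors (Loewy, 1986).

**Lemma 4.1.** *Let $m$ be an irreducible matrix over a field of characteristic zero whose principal minors of odd order all vanish. If $m_{12}m_{21}m_{13}m_{23}\ne0$, there is $k\notin\{1,2\}$ with $m_{k1}m_{k2}\neq0$ and*
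$$m_{k1}m_{12}m_{23}+m_{k2}m_{21}m_{13}=0. \tag{5}$$
(Proof in Appendix C.1.)

For three players in normal form, there is no need to vary the regularizer.

**Proposition 4.1.** *In a conservative three-player normal-form game, the conditions of Theorem 4.1 hold as soon as entropic FoReL has a common limit for every $\eta>0$ and every interior $\mu$.*

(Proof in Appendix D.2.)

## 5 Generic Failure with a Fixed Reference

Theorem 4.1 chooses the reference policy adversarially. We now fix it in advance and use the entropy.

Consider normal-form games with $N\ge3$ players and $n+1$ actions each. Assume $d=Nn\ge4$, which excludes only the 2×2×2 format. Fix interior policies $\pi^*\ne\mu$, and put $\xi=\pi-\pi^*\in E=\bigoplus_iE_i$. Translate the scores so that $y=0$ at $\pi^*$. The dynamics is
$$\dot y=v(\xi)-\eta B(y-f). \tag{6}$$
Here $v$ is the projected payoff field, $B$ multiplies $E_i$ by $\beta_i$, and $f\neq0$ is the score of $\mu$. Define
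$$M(\xi)=v'(\xi),\qquad M_0=M(0),\qquad D(\xi)=d\xi/dy,\qquad c(\xi)=\operatorname{tr}\big[(M(\xi)D(\xi))^3\big].$$

The payoff fields of games conservative at $\pi^*$ form a vector space $\mathcal C$, which we equip with Lebesgue measure. For odd $d$, let $\mathcal U=\mathcal C$. For even $d$, let $\mathcal U$ be the open set where $M_0$ is invertible and
$$|c'(0)M_0^{-1}Bf|>6\operatorname{tr}(B)\,\|M_0D(0)\|^2, \tag{7}$$
with the operator norm on the right.

**Theorem 5.1.** *For almost every game in $\mathcal U$ there is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0)$, all rest points of (6) are unstable. For each such $\eta$, $\pi_t$ has no limit from almost every initial policy.*

*When $d$ is even, almost every game in $\mathcal C$ enters $\mathcal U$ once the nonlinear part of $v$ is multiplied by a sufficiently large constant.*

(Proof in Appendix D.1.)

The theorem covers the uniform reference whenever $\pi^*$ is not uniform. For odd $d$, failing games are dense in $\mathcal C$, so they lie arbitrarily close to every monotone game in $\mathcal C$.

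## 6 Conclusion

Conservation of energy explains the recurrence of FoReL, but it does not explain why regularization works. Among conservative games, the convergence guarantee holds exactly for cascades of monotone components. In the games of Theorems 2.1 and 5.1, an algorithm that waits for the regularized dynamics to converge never completes its first iteration.

Our results concern continuous time and a fixed reference. Theorem 5.1 gives no lower bound on the size of the oscillations; we prove one only in Theorem 2.1. We also do not know the sharp replacement for (7).

## Appendix A. Proof of Theorem 2.1

With $g(s)=2+\tanh s$, the system is
$$\dot y_1=u_3g(y_2)-\eta(y_1+6),\qquad \dot y_2=u_3g(y_1)-\eta(y_2+6),$$
$$\dot y_3=-u_1g(y_2)-u_2g(y_1)-\eta y_3 .$$
All forward trajectories are bounded.

**Reduction to a plane.** Let $G'=g$, $\delta=G(y_1)-G(y_2)$ and $h(s)=(s+6)g(s)$. Then $\dot\delta=-\eta[h(y_1)-h(y_2)]$. We have $1\le G'\le3$. Since $\cosh^2s\ge1+s^2$, we also have $h'\ge1-|s|\operatorname{sech}^2s\ge\frac12$. Hence $|\delta(t)|\le e^{-\eta t/6}|\delta(0)|$.

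So every limit set lies in the invariant plane $y_1=y_2=s$. Writing $u=\tanh s$ and $w=y_3$, the vector field $X$ on this plane is
$$\dot s=g\tanh w-\eta(s+6),\qquad \dot w=-2ug-\eta w .$$
Put $\theta(s)=(s+6)g'/g-2$. A direct computation gives $\operatorname{div}(X/g)=\eta\theta/g$. On the strip $|u|\le\frac13$ we have $s>-0.35$, so
$$\theta\ge5.65\cdot\tfrac89\cdot\tfrac37-2>0 .$$

**The rest point.** Rest points correspond to zeros of
$$\Psi(s)=\eta(s+6)/g+\tanh(2ug/\eta),$$
with $w=-2ug/\eta$. The function $\Psi$ is negative for $s\le-6$ and positive for $s\ge0$. At a zero, therefore, $0<\tanh w\le6\eta\le0.3$. This gives $w<\frac13$ and $|u|\le\eta w/2<0.01$. At such a point
$$\Psi'=\eta\,\frac{g-(s+6)g'}{g^2}+\frac4\eta(1+u)(1-u^2)\operatorname{sech}^2w\ \ge\ -6\eta+\frac3\eta>0 .$$
Thus there is exactly one rest point $p$.

Its planar Jacobian has trace $\eta\theta>0$ and determinant $\eta g\Psi'>0$, so $p$ is a source in the plane. The transverse eigenvalue is $-g'\tanh w-\eta<0$. The trajectories converging to $p$ therefore form a curve.

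**Large cycles.** The limit set of any other trajectory contains a point $z\ne p$ of the plane, and hence contains the limit set of $z$. The latter avoids the source $p$, so by the Poincaré–Bendixson theorem it is a periodic orbit. This orbit surrounds $p$. By Dulac's criterion it is not contained in the strip. It therefore has a point with $|u|=\frac13$.

Player $i$ gains at least $(1-|u_i|)\,|\partial V^i/\partial u_i|$ by best responding. At the point just found $g\ge\frac53$, so
$$\mathrm{NashConv}\ge\tfrac43g|u_3|+\tfrac23g(1-|u_3|)\ge\tfrac{10}9 .$$
Continuity of NashConv completes the proof. $\square$

## Appendix B. Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** Let $\tilde b_x$ denote the first two terms on the right of (3). Multiply (3) by $\rho^\sigma(x)\sigma(a|x)$ and sum over one player's states and actions. This gives
$$\sum_x\rho^\sigma(x)\langle\pi_x-\sigma_x,\tilde q_x\rangle=\sum_{x\text{ initial}}\langle\pi_x,\tilde q_x\rangle-\sum_x\rho^\sigma(x)\langle\sigma_x,\tilde b_x\rangle .$$
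Subtract the same identity with $\sigma=\pi$, whose left side is zero. The terms in $b$ give $V^i(\pi)-V^i(\sigma^i,\pi^{-i})$. For the logarithmic terms use $\langle\sigma_x,\log(\pi_x/\mu_x)\rangle=KL(\sigma_x,\mu_x)-KL(\sigma_x,\pi_x)$, and sum over players. $\square$

**Lemma 3.2.** Given $\pi^{-i}$, requiring each of player $i$'s vectors $\tilde q_x$ to be constant determines an interior $\pi^i$ by backward induction. It depends continuously on $\pi^{-i}$. Brouwer's theorem gives a rest point.

Unrolling (3) shows that $\tilde q_x+\eta\beta_x\log\pi_x$ extends continuously to all policies. By (2),
$$\tfrac d{dt}\mathrm{Br}_x(\mu_x,\pi_x)\le \text{const}-\eta\beta_xKL(\mu_x,\pi_x).$$
Both divergences tend to infinity as $\pi_x$ approaches the boundary. Trajectories therefore stay in compact interior sets.

For the last claim we apply a theorem of Lee et al. (2019) to the time-one map. For a $C^1$ map with everywhere invertible derivative, the points converging to fixed points that have an eigenvalue of modulus greater than one form a null set. $\square$

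## Appendix C. Proof of Theorem 4.1

### C.1 Proof of Lemma 4.1

Draw an arc $a\to b$ when $m_{ab}\neq0$. Take a shortest path
$$3=k_0\to k_1\to\dots\to k_r\to\{1,2\}.$$
Put $P=\{k_0,\dots,k_r\}$, $k=k_r$ and $c_a=m_{ka}$ for $a=1,2$, so that $(c_1,c_2)\ne0$. By minimality, $m_{k_sk_t}=0$ for $t>s+1$, and $k_r$ is the only vertex of $P$ with an arc to $\{1,2\}$.

Let $Z=\operatorname{diag}(z_0,\dots,z_r)$ and $W=\operatorname{diag}(w_1,w_2)$ have indeterminate entries. Define the formal power series
$$R_a=\sum_s m_{ak_s}\big[Z(I-m_PZ)^{-1}\big]_{sr},\qquad a=1,2.$$
The coefficient of $z_0\cdots z_r$ in $R_a$ sums over walks that visit each vertex of $P$ once and end at $k_r$. Forward arcs advance only one step, so the original path is the only such walk. This coefficient is therefore $m_{a3}\omega$, where $\omega=\prod_{s<r}m_{k_sk_{s+1}}\ne0$.

The Schur complement formula gives
$$\frac{\det\big(I-m_{\{1,2\}\cup P}\operatorname{diag}(W,Z)\big)}{\det(I-m_PZ)}=\det\big(I-(m_{\{1,2\}}+Rc^\top)W\big).$$
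By hypothesis, the left side contains only monomials of even total degree. The diagonal of $m$ is zero, so the right side equals
$$1-c_1R_1w_1-c_2R_2w_2-\big(m_{12}m_{21}+m_{12}c_1R_2+m_{21}c_2R_1\big)w_1w_2 .$$
For some $a$, the monomial $w_az_0\cdots z_r$ has a nonzero coefficient. Hence $r$ is even, and the coefficient of $w_1w_2z_0\cdots z_r$ must vanish. This is (5). Finally, (5) and $(c_1,c_2)\ne0$ force $c_1c_2\neq0$. $\square$

### C.2 Two Further Lemmas

Let $M(\pi)$ have blocks $M_{xx'}=\partial_{x'}q_x$, projected onto $E_x$, when the owners differ, and zero blocks otherwise. Let $H(\pi)$ be block diagonal, with blocks equal to $\beta_x$ times the Hessian of $\sum_a p_a\log p_a$ at $\pi_x$. Write $D=\operatorname{diag}(D_x)$.

**Lemma C.1.** *For every interior $\pi$ and every $\eta>0$, some interior $\mu$ makes $\pi$ a rest point. The Jacobian there is $(M(\pi)-\eta H(\pi))D$.*

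*Proof.* Working backwards in (3), choose each $\mu_x$ so that $\tilde q_x$ is constant. The penalty does not depend on the opponents, which gives the blocks of $M$.

At the rest point, $\langle\pi_x,\tilde q_x\rangle$ has zero derivative in its owner's policy. This follows by backward induction from $\langle d\pi_x,\tilde q_x\rangle=0$ and $\langle\pi_x,d\log\pi_x\rangle=0$. So in (3) only the logarithm contributes to derivatives in the owner's policy. $\square$

A *transversal* is a set $W$ of states with pairwise different owners. Write $\partial_W=\prod_{x\in W}\partial_x$.

**Lemma C.2.** *In a conservative game, let $U$ be a transversal and $T$ a subset of its owners with $\partial_U\sum_{i\in T}V^i\not\equiv0$. Then there are a transversal $W\supseteq U$ and a state $w\in W$ with $i(w)\notin T$ such that*
$$\partial_W\sum_{i\in T}V^i\not\equiv0\qquad\text{and}\qquad\partial_WV^{i(w)}\not\equiv0 .$$

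*Proof.* Take $W\supseteq U$ maximal with the first property, and let $S$ be its set of owners. By maximality, $\partial_W\sum_{i\in T}V^i$ does not depend on players outside $S$. Let those players use $\pi^*$ in (4), and apply $\partial_W$. We obtain $\sum_{i\in S}\partial_WV^i=0$, so some term with $i\in S\setminus T$ is nonzero. $\square$

### C.3 Statement 1 Implies Statement 2

By Lemma 3.2, an unstable rest point rules out a common limit. So assume that no unstable rest point occurs for any $\eta$, any $\mu$ and any regularizers shared among states with the same action set. We derive statement 2, which also proves the last assertion of the theorem.

**Step 1: the spectrum is imaginary.** Suppose $M(\pi)D$ has an eigenvalue with positive real part, for some interior $\pi$ and some positive definite block-diagonal $D$. Perturb $\pi$ so that the $\pi_x$ are distinct. For each action set take
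$$\phi(p)=\delta\sum_ap_a\log p_a+\delta\sum_x\sqrt{\delta^2+\langle p-\pi_x,D_x^{-1}(p-\pi_x)\rangle},$$
where $x$ ranges over the states with that action set. This is a regularizer, and its Hessian at $\pi_x$ tends to $D_x^{-1}$ as $\delta\to0$. Taking $\delta$ and then $\eta$ small, Lemma C.1 gives an unstable rest point, a contradiction.

Since $M(\pi)D$ has trace zero, its spectrum is imaginary. By continuity this also holds for positive semidefinite $D$.

**Step 2: odd minors vanish.** Choose directions $e_x\in E_x$ generically, so that every nonzero derivative $\partial_WV^i$ stays nonzero along them. In the rest of this subsection, $\partial_x$ means the derivative along $e_x$. Define
$$m_{xx'}=\rho^\pi(x)\langle e_x,M_{xx'}e_{x'}\rangle .$$
This equals $\partial_x\partial_{x'}V^{i(x)}$ for different owners and is zero otherwise.

For a set $S$ of states, take $D_x=e_xe_x^\top$ on $S$ and $D_x=0$ elsewhere. Step 1 shows that the real matrix $(\langle e_x,M_{xx'}e_{x'}\rangle)_{x,x'\in S}$ has imaginary spectrum. It is therefore singular when $|S|$ is odd. Row scaling preserves this, so all odd principal minors of $m$ vanish as polynomials in $\pi$.

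**Step 3: the contradiction.** Suppose a component $C$ contains a three-way interaction $U=\{x,x',x''\}$. Apply Lemma C.2 with $T=\{i(x)\}$. The states $x$ and $w$ influence each other, so $w\in C$. Label $x$ as 1, $w$ as 2, and an element of $\{x',x''\}\setminus\{w\}$ as 3. Then
$$a=\partial_1\partial_2\partial_3V^{i(1)}\qquad\text{and}\qquad b=\partial_1\partial_2\partial_3V^{i(2)}$$
are nonzero polynomials. Hence so are $m_{12},m_{13},m_{21},m_{23}$.

Apply Lemma 4.1 to the irreducible matrix $m_C$ over the field of rational functions of $\pi$. Since $m_{k1}m_{k2}\ne0$, the owner of $k$ differs from the owners of 1 and 2. We may thus define
$$\tau=\partial_2m_{k1}=\partial_1m_{k2}.$$
Recall that $\partial_x^2V^i=0$. Applying $\partial_1$ to (5), and then $\partial_2$, gives
$$b\,m_{k1}m_{12}+\tau\,m_{21}m_{13}=0,\qquad \tau\,(b\,m_{12}+a\,m_{21})=0 .$$
The first identity forces $\tau\neq0$, so $b\,m_{12}+a\,m_{21}=0$. Applying $\partial_3$ gives $2ab=0$, which is impossible.

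### C.4 Statement 2 Implies Statement 3

Let $x,x'$ lie in a component $C$, with owners $i\ne j$. We claim that $\partial_x\partial_{x'}(V^i+V^j)\equiv0$.

If not, apply Lemma C.2 with $T=\{i,j\}$. It gives a state $w$ such that $w,x,x'$ form a three-way interaction, so both $x$ and $x'$ influence $w$. One of $\partial_WV^i$ and $\partial_WV^j$ is nonzero, so $w$ influences $x$ or $x'$. Thus $w\in C$, contrary to statement 2.

Now let $\pi$ and $\sigma$ differ only on $C$, and let each player $j$ use $(1-s_j)\sigma^j+s_j\pi^j$. For $j\ne i$ put $g_{ij}=\partial_{s_i}\partial_{s_j}V^i$. By statement 2, $g_{ij}$ depends only on $(s_i,s_j)$. By the claim, $g_{ij}=-g_{ji}$. Therefore
$$\Omega(\pi,\sigma)=\sum_i\sum_{j\ne i}\int_0^1\!\!\int_0^1g_{ij}\,ds_i\,ds_j=0 .$$

### C.5 Statement 3 Implies Statement 1

**Ordering the components.** Modulo constants, $\tilde q_x$ depends only on the policies at $x$, at the states influencing $x$, and at the descendants of $x$ with the same owner. Call $x$ *idle* if $\partial_xV^{i(x)}\equiv0$. Nothing influences an idle state, so it is its own component.

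Suppose $x'$ is not idle, and that its owner reaches it after playing $a$ at $x$. Lemma C.2 with $U=\{x'\}$ gives a state $w$ for which $\partial_{x'}\partial_wV^{i(x')}$ and $\partial_{x'}\partial_wV^{i(w)}$ are both nonzero. By perfect recall, each is $\pi(a|x)$ times a function independent of $\pi_x$. Both therefore remain nonzero under $\partial_x$. It follows that $x$, $x'$ and $w$ share a component, and that $x$ is not idle.

List the idle states first, with descendants before ancestors. Then list the other components in topological order of influence. The dynamics on each component now depends only on itself and on earlier components.

**Convergence.** Fix a rest point $\bar\pi$ and a trajectory $\pi_t$. Assume inductively that $\pi_t\to\bar\pi$ on all components before $C$. Let $\hat\pi_t$ equal $\pi_t$ on $C$ and $\bar\pi$ elsewhere, and put
$$F(t)=\sum_{x\in C}\rho^{\bar\pi}(x)\,\mathrm{Br}_x(\bar\pi_x,\pi_{t,x}).$$
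By (2), the induction hypothesis and Lemma 3.2, we have $\dot F=\Gamma(\bar\pi,\hat\pi_t)+o(1)$.

Since $\bar\pi$ is a rest point, $\Gamma(\hat\pi_t,\bar\pi)=0$. Adding the two instances of Lemma 3.1 gives
$$\Gamma(\bar\pi,\hat\pi_t)=\Omega(\hat\pi_t,\bar\pi)-\eta\,\Xi(\bar\pi,\hat\pi_t)-\eta\,\Xi(\hat\pi_t,\bar\pi)\le-\eta\,\Xi(\bar\pi,\hat\pi_t).$$
On a compact interior set, both $F$ and $\Xi(\bar\pi,\hat\pi_t)$ are comparable to $\|\hat\pi_t-\bar\pi\|^2$. Hence $\dot F\le-\kappa F+o(1)$ for some $\kappa>0$, and $F\to0$. $\square$

## Appendix D. The Entropy Regularizer

Here $D(\xi)$ has blocks $\operatorname{diag}(\pi^i)-\pi^i\pi^{i\top}$. The space $\mathcal C$ consists of the fields $v$ such that each $v_i$ is a multi-affine function of $(\xi_j)_{j\ne i}$ and $\langle\xi,v(\xi)\rangle\equiv0$. In particular $v(0)=0$ and $M_0$ is skew. By transposition,
$$\operatorname{tr}[(M_0D)^3]=0\quad\text{for every symmetric }D. \tag{8}$$

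### D.1 Proof of Theorem 5.1

To build test games we use bases $\ell_1,\dots,\ell_d$ of $E$ in which $\ell_a$ belongs to player $a\bmod N$. We write $z_a=\langle\ell_a,\xi\rangle$ and $v=\sum_a\nu_a(z)\ell_a$. Then $MD$ is similar to $(\partial\nu_a/\partial z_b)\hat D$, where $\hat D_{ab}=\langle\ell_a,D\ell_b\rangle$.

**Step 1: a constraint at rest points that are not unstable.** Put $A=MD$, $L=A-\eta B$ and $R=\|A\|+\eta\|B\|$. The Jacobian of (6) is $L$. Suppose its eigenvalues $\lambda_k$ have real parts $-\alpha_k\le0$.

Since $\operatorname{tr}A=0$, we have $\sum_k\alpha_k=\eta\operatorname{tr}B$. Also $|\operatorname{Re}\lambda_k^3|\le3\alpha_kR^2$, so $|\operatorname{tr}L^3|\le3\eta R^2\operatorname{tr}B$. The identity $A^3-L^3=\eta(BA^2+LBA+L^2B)$ gives the same bound for $|\operatorname{tr}(A^3-L^3)|$. Hence
$$|c(\xi)|\le6\eta R^2\operatorname{tr}B. \tag{9}$$

By conservation, every rest point for every $\eta>0$ lies in
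$$K=\{\xi:\langle\xi,B(y(\xi)-f)\rangle=0\}.$$
The defining function is analytic and tends to $+\infty$ at the boundary of the policy space. So $K$ is a compact interior set, and it does not depend on the game.

**Step 2: for almost every game, no $\xi\in K\setminus\{0\}$ has $v(\xi)=0$ and $c(\xi)=0$.** Fix the nonempty set $S=\{i:\xi_i\ne0\}$. The corresponding part of $K$ lies in the zero set of a nonzero analytic function of $n|S|$ variables. It is therefore covered by countably many manifolds $\Sigma$ of dimension $n|S|-1$, on which the same components are nonzero.

We compute the rank of the evaluation map $v\mapsto v(\xi)$. If $w$ is orthogonal to its image, testing against pairwise zero-sum games gives $w_i\otimes\xi_j=\xi_i\otimes w_j$ for all $i\neq j$.

- If $|S|\ge2$, this forces $w\in\mathbb R\xi$. The image is $\xi^\perp$ and the rank is $d-1$.
- If $S=\{i\}$, it forces $w\in E_i$. Since $v_i(\xi)=0$, the rank is $d-n$.

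Thus $\{(\xi,v):\xi\in\Sigma,\ v(\xi)=0\}$ is a vector bundle over $\Sigma$. When $|S|<N$, its dimension is less than $\dim\mathcal C$, so its projection to $\mathcal C$ is null.

When $|S|=N$, its dimension equals $\dim\mathcal C$. Smooth maps between manifolds of equal dimension preserve null sets. By Fubini's theorem, it then suffices to show that the polynomial $v\mapsto c(\xi)$ is nonzero on each fibre.

All $\xi_i$ are nonzero, so we can choose the basis with $\hat D$ diagonal at $\xi$ and every $z_a(\xi)=1$. Take
$$\nu_1=z_2-z_3,\quad \nu_2=z_3-z_1,\quad \nu_3=z_1-z_2+z_4(1-z_2),\quad \nu_4=z_3(z_2-1),$$
and all other $\nu_a$ zero. This field is in $\mathcal C$, even if coordinates 1 and 4 have the same owner. It vanishes at $\xi$, and $c(\xi)=-3\hat D_{11}\hat D_{22}\hat D_{33}\neq0$.

**Step 3: generic conditions at the origin.** We claim that almost every game satisfies the following.

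- (a) The linear map $(M_0,c'(0))$ is injective.
- (b) If $d$ is odd, the matrix $[M_0\mid Bf]$ has rank $d$.
- (c) If $d$ is even, $M_0$ is invertible and $c'(0)M_0^{-1}Bf\ne0$.

Each condition fails on an algebraic subset of $\mathcal C$, so one example suffices. Choose the basis with $\hat D=I$ at the origin, and write $Bf=\sum_ag_a\ell_a$. By relabelling players and reordering and changing signs of basis vectors, we may assume that all $g_a\ge0$ and $g_d>0$.

Start from $\nu_a=z_{a+1}-z_{a-1}$, where $z_0=z_{d+1}=0$. Add $z_3z_4$ to $\nu_2$ and subtract $z_2z_4$ from $\nu_3$. The cube of $(\partial\nu_a/\partial z_b)$ has trace $3z_3(1+z_4)$. By (8), the variation of $D$ does not contribute to $c'(0)$, so $c'(0)=3z_3$.

If $d$ is odd, $\ker M_0$ is spanned by $z=(1,0,1,\dots,0,1)$, which gives (a). The odd-indexed coefficients of any vector in the range of $M_0$ sum to zero, which gives (b).

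If $d$ is even, $M_0$ is invertible, and $M_0^{-1}Bf$ has $z_3=-(g_4+g_6+\dots+g_d)\ne0$. This gives (a) and (c).

**Step 4: conclusion.** Take a game in $\mathcal U$ satisfying Steps 2 and 3. Suppose that for some $\eta_k\to0$ there are rest points $\xi_k$ that are not unstable. By (6) and (9), both $v(\xi_k)$ and $c(\xi_k)$ are $O(\eta_k)$. Step 2 gives $\xi_k\to0$. Since $v(0)=0$ and $c(0)=0$, condition (a) gives $\xi_k=O(\eta_k)$.

Along a subsequence, $\xi_k/\eta_k\to w$. Dividing the rest point equation and (9) by $\eta_k$ yields
$$M_0w=-Bf,\qquad |c'(0)w|\le6\operatorname{tr}(B)\|M_0D(0)\|^2 .$$
For odd $d$ this contradicts (b), because a skew matrix of odd order is singular. For even $d$ it contradicts (7). So all rest points are unstable for small $\eta$. A convergent trajectory must converge to a rest point, and Lemma 3.2 gives the claim about initial policies.

Finally, multiplying the nonlinear part of $v$ by $s$ keeps $v$ in $\mathcal C$ and fixes $M_0$. By (8) it multiplies $c'(0)$ by $s$. Under (c), inequality (7) therefore holds for all large $s$. $\square$

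### D.2 Proof of Proposition 4.1

By Lemmas C.1 and 3.2, $M(\xi)D(\xi)$ has no eigenvalue with positive real part at any interior policy. Its trace is zero, so its spectrum is imaginary. Hence the polynomial $c$ vanishes identically.

Write $\langle\xi_i,v_i(\xi)\rangle=T_i+P_i$, with $T_i$ cubic and $P_i$ quadratic. Conservation gives $T_1+T_2+T_3=0$. The quadratic part of the $i$th block of $D$ is $-\xi_i\xi_i^\top$, so the part of $c$ of degree nine is $-6T_1T_2T_3$. After relabelling, $T_3=0$.

The part of degree eight is then $-3T_1T_2P_3=3T_1^2P_3$. So either all $T_i$ vanish, or player 3 is idle and forms a separate component. In both cases statement 2 of Theorem 4.1 holds. $\square$
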